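# APPROXIMATE RANK AND MINIMAX RATES FOR LINEAR DISCRIMINANT ANALYSIS WITH FEW POSTERIOR MODES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reduced-rank linear discriminant analysis presumes that a few directions carry the information in many classes. We derive this property from the shape of the posterior. Place the $K$ classes on a graph, and suppose that the posterior has at most $m$ local maxima on average. If the priors are equal, adjacent classes have distinct means, and the Mahalanobis distances are bounded, then Fisher's eigenvalues beyond the $d$th sum to $O\{(m/d)^{4/q}\}$, uniformly in the numbers of classes and predictors. Here, $q=1$ for forests, $q=2$ for planar graphs of bounded degree, and $q=D-1$ for graphs of maximum degree $D$. Each order is sharp when $d\ge m$ and $m$ exceeds a constant. For graphs that exclude a fixed minor, with bounded prior ratios and distances, the sharp order in $d$ is $1/\log d$. In the first setting, we also find the minimax Kullback–Leibler rate for estimating the posterior from $n$ observations, with $s$ of $p$ predictors active and an arbitrary unknown covariance matrix. If $4\le K\le s$, and $m$, $s$, and $n/\{s\log(ep/s)\}$ exceed constants, the rate is $\min\{Ks/n,(ms/n)^{4/(4+q)}\}+s\log(ep/s)/n$, truncated at one. It is attained without knowing $m$ or the graph.

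**Key words and phrases:** Dimension reduction, linear discriminant analysis, maximum principle, minimax rate, unimodality.

## 1. Introduction

A linear discriminant analysis (LDA) with $K$ classes has up to $K-1$ discriminant directions, and it is common to keep only the first few (Hastie, Tibshirani and Friedman (2009, Chap. 4.3.3)). High-dimensional theory says little about why this should work. Cai and Zhang (2019) obtain optimal rates for a fixed number of classes. Bing, Li and Wegkamp (2024) let $K$ grow, but take sparsity or low rank as an assumption.

Zeng, Zhang and Mai (2023) found a reason for low rank. For an ordinal response, one expects the posterior probabilities to rise and then fall along the labels (da Costa, Alonso and Cardoso (2008)). Lemma 5 of Zeng, Zhang and Mai (2023) shows that, under a condition on the priors, this forces the discriminant rank to be one. The lemma requires a linear order, and exactly one mode at every point of $\mathbb R^p$, however improbable. It gives no conclusion if a second mode occasionally appears, or if the labels are angles, locations, or nodes of a tree. The same authors suggest more broadly that low rank is a useful approximation when $K$ is large.

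In this paper, we determine how good that approximation must be. We let the labels be the vertices of a graph, and bound only the *expected* number of posterior modes, by $m$. Assuming bounded Mahalanobis distances, we prove three results.

1. Suppose that the priors are equal and adjacent means are distinct. Then, some $d$-dimensional subspace is within $C(m/d)^{2/q}$ of every standardized class mean, where $q=1$ for forests, $q=2$ for planar graphs of bounded degree, and $q=D-1$ for maximum degree $D$. This is the rate for points on a $q$-dimensional surface with bounded second derivatives, although no smoothness is assumed. It is sharp for $d\ge m$, once $m$ exceeds a constant.
2. With bounded prior ratios, a bound free of $K$ and $p$ holds on every family of graphs that excludes a fixed minor. Its sharp order in $d$ is logarithmic.
3. In the setting of the first result, a rank-penalized LDA with $s$ active predictors is consistent once $n\gg m(s+K)+s\log(ep/s)$. Its rate is minimax when $4\le K\le s$ and $m$, $s$, and $n/\{s\log(ep/s)\}$ exceed constants. In that range, the usual requirement $n\gg Ks$ becomes $n\gg\min(m,K)s$.

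The closest earlier ideas are geometric. The mean number of local maxima of a random linear function measures total curvature (Milnor (1950); Banchoff (1967); Gulliver and Yamada (2011)). A surface on which almost every linear function has one local maximum spans a space of bounded dimension (Banchoff (1965); Banchoff and Kühnel (1997)). Such exact bounds do not survive under our assumption, which allows arbitrarily large rank. For Gaussian processes, Cheng and Ginos (2026) compute peak counts from the covariance, whereas we infer the spectrum from a peak count. Chatterjee (2008) and Ding, Eldan and Zhai (2015) study nearly orthogonal near-maximizers, which also appear in the proof of our second result.

Our main tool is a maximum principle for modes on a graph. It is modeled on Aleksandrov's principle and its discrete versions (Kuo and Trudinger (1990)), but its constant does not depend on the ambient dimension. The estimator combines the quadratic criterion of Mai, Yang and Zou (2019) and Zeng, Zhang and Mai (2023) with the rank and row selection of Bunea, She and Wegkamp (2012), whose argument we adapt for the oracle inequality.

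We write $a\cdot b$ and $|a|$ for the Euclidean inner product and norm, $\mathbb B(b,\tau)$ for an open ball, and $e_l$ for a coordinate vector. For matrices, $\langle A,A'\rangle=\mathrm{tr}(A^\top A')$ and $\|A\|_\Sigma^2=\langle A,\Sigma A\rangle$. The letter $g$ denotes a standard normal vector. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the numbers $D$ and $Q$ defined below, and may change between occurrences.

## 2. LDA with Few Posterior Modes

### 2.1. The model

Let
$$
\Pr(Y=k)=\pi_k>0,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad k=1,\dots,K, \tag{2.1}
$$
where $\Sigma\in\mathbb R^{p\times p}$ is positive definite. Put $\mu=\sum_k\pi_k\mu_k$, $z_k=\Sigma^{-1/2}(\mu_k-\mu)$, and $\eta_k(x)=\Pr(Y=k\mid X=x)$.

Let $G$ be a simple graph on $\{1,\dots,K\}$. A path describes an ordinal response, a cycle an angle, and a planar graph the regions of a map. A *mode* at $x$ is a maximal connected set of classes on which $\eta_k(x)$ is constant, such that no adjacent class has a larger value. Let $M(x)$ be the number of modes. If adjacent classes have distinct means, then $M(X)$ is almost surely the number of classes that beat all their neighbors.

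Fisher's eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of $\sum_k\pi_kz_kz_k^\top$. We measure the distance from rank $d$ by
$$
\rho_d=\min_{\dim\mathcal S\le d}\ \max_k\ \mathrm{dist}(z_k,\mathcal S),\qquad \Lambda_d=\sum_{j>d}\lambda_j\le\rho_d^2 .
$$
Projecting each $z_k$ onto the first $d$ eigenvectors gives an LDA model of rank at most $d$, at Kullback–Leibler divergence $\Lambda_d/2$ from (2.1).

### 2.2. The estimator

For estimation, we take $\pi_k=1/K$ and observe $n/K\ge2$ independent vectors from each class. Let $U\in\mathbb R^{p\times K}$ have columns $K^{-1/2}(\mu_k-\mu)$, and suppose that $B=\Sigma^{-1}U$ has at most $s$ nonzero rows. Let $\widehat U$ be the sample version of $U$, $\bar X$ the grand mean, and $\widehat\Sigma$ the pooled covariance matrix with divisor $n-K$. For a sufficiently large absolute constant $C_0$, let $\widehat B$ minimize
$$
\langle A,\widehat\Sigma A\rangle-2\langle A,\widehat U\rangle+C_0\,\frac{s+K}{n}\,\mathrm{rank}(A) \tag{2.2}
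$$
over matrices $A$ with at most $s$ nonzero rows. Let $\widehat b_k$ be the $k$th column of $K^{1/2}\widehat B$, shrunk radially onto the set $\{b:b^\top\widehat\Sigma b\le2Q\}$ if it lies outside. Here, $Q$ is the bound in (A2) below. We estimate the posterior by
$$
\widehat\eta_k(x)\ \propto\ \exp\{\widehat b_k^\top(x-\bar X)-\widehat b_k^\top\widehat\Sigma\,\widehat b_k/2\}. \tag{2.3}
$$
The loss is
$$
\mathcal L(\widehat\eta)=E\Big[\sum_k\eta_k(X)\log\{\eta_k(X)/\widehat\eta_k(X)\}\ \Big|\ \widehat\eta\Big],
$$
where $X$ is a new observation. By Pinsker's inequality, the plug-in classifier has excess risk at most $(2\mathcal L)^{1/2}$ for every cost function with values in $[0,1]$.

**Remark 1.** The estimator uses $s$ and $Q$, but neither $G$ nor the number of modes. When $s=p$, it keeps the sample Fisher directions whose eigenvalues exceed $C_0(p+K)/n$. When $s<p$, it searches over supports, and we make no claim of computational efficiency.

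## 3. Theoretical Properties

We use the following assumptions.

(A1) $E\,M(X)\le m$.

(A2) $(\mu_k-\mu_j)^\top\Sigma^{-1}(\mu_k-\mu_j)\le Q$, for all $j$ and $k$.

(A3) The priors are equal, adjacent classes have distinct means, and $G$ belongs to one of the following families, with exponent $q$:

- (a) forests, with $q=1$;
- (b) planar graphs of maximum degree at most $D$, where $D\ge3$, with $q=2$;
- (c) graphs of maximum degree at most $D$, where $D\ge2$, with $q=D-1$.

Assumption (A1) permits many modes at unlikely values of $X$. Assumption (A2) is the upper bound on distances used by Zeng, Zhang and Mai (2023). We drop their lower bound, because our interest is in finely graded labels whose neighboring classes overlap. The eigenvalues of $\Sigma$ are unrestricted.

**Theorem 1.** *Consider model (2.1).*

*(i) Under (A1)–(A3), for every $d\ge1$,*
$$
\Lambda_d\le\rho_d^2\le C\,(m/d)^{4/q}.
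$$

*(ii) For each family in (A3), there is a constant $m_0$ such that, if $d\ge m\ge m_0$ and $\min(K,p)\ge Cd$, then some model satisfying (A1)–(A3) has $\Lambda_d\ge c\,(m/d)^{4/q}$.*

*(iii) Assume only (A3), with family (c), and put $W=K\Pr(Y\text{ is a mode at }X)$. Then, $\rho_d^2\le C(W/d)^{4/(D-1)}$ for $d\ge CW$, where $C$ depends only on $D$.*

Thus, approximating all standardized means to accuracy $\varepsilon\le1$ takes $O(m\varepsilon^{-1/2})$ directions for ordinal or circular labels, and $O(m/\varepsilon)$ directions for a planar grid. Part (iii) removes the bound on distances. When $M(X)=1$ almost surely, $W$ is $K$ times the Bayes accuracy.

We next allow unequal priors, tied means, and unbounded degrees. A *minor* of $G$ is a graph obtained by deleting vertices or edges and contracting edges.

**Theorem 2.** *(i) Assume (A1) and (A2), that $\pi_k/\pi_j\le T$ for all $j$ and $k$, and that $G$ has no complete minor on $h$ vertices. Then, with an absolute constant $C$,*
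$$
\Lambda_d\le\rho_d^2\le C\,\frac{(Q+\log T)^2+Q\log(2hm)}{\log d},\qquad d\ge2 .
$$

*(ii) For every $T>1$, $Q>0$, and $d\ge2$, there is such a model, with $m=2$ and distinct means on a tree of maximum degree three, for which $\Lambda_d\ge c/\log d$. Here, $c$ depends only on $T$ and $Q$.*

On a complete graph, $M\equiv1$ for any means. Hence, among families of graphs closed under taking minors, the tail $\Lambda_d$ vanishes uniformly in every family except that of all graphs. Part (ii) shows that the equal priors in Theorem 1 cannot be replaced by bounded prior ratios.

We now turn to estimation. Put $\zeta=s\log(ep/s)$ and
$$
\Psi=\min\left[\frac{K(s+K)}{n},\ \left\{\frac{m(s+K)}{n}\right\}^{4/(4+q)}\right]+\frac{\zeta}{n}.
$$
Fix a family in (A3). Let $\Theta$ be the set of models that satisfy (A1)–(A3) for some graph in that family, and whose matrix $B$ has at most $s$ nonzero rows.

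**Theorem 3.** *Consider the sampling scheme of Section 2.2.*

*(i) Let $t\ge0$ and $\zeta+t\le cn$. For every model in $\Theta$, with probability at least $1-Ce^{-t}$, the estimator (2.3) satisfies $\mathcal L(\widehat\eta)\le C(\Psi+t/n)$.*

*(ii) Suppose that $4\le K\le s$, $m\ge m_0$, $s\ge s_0$, and $\zeta\le cn$, for suitable constants $m_0$ and $s_0$. Then,*
$$
\inf_{\widetilde\eta}\ \sup_{\Theta}\ \Pr\{\mathcal L(\widetilde\eta)\ge c\min(1,\Psi)\}\ge c .
$$
*This holds even if the estimator $\widetilde\eta$ is given $G$ and $\Sigma$.*

For $K\le s$, the new term in the rate has order $(ms/n)^{4/5}$ for ordinal labels, and $(ms/n)^{2/3}$ for planar labels of bounded degree. Taking $t=n^{1/2}$ gives the sample complexity.

**Corollary 1.** *Along any sequence satisfying the conditions of Theorem 3(ii), with $D$ and $Q$ fixed, the posterior can be estimated consistently, uniformly over $\Theta$, if and only if $\{\min(m,K)s+\zeta\}/n\to0$.*

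## 4. Conclusion

Under (A1)–(A3), the average number of posterior modes controls the whole spectrum of Fisher's problem, with an exponent set by the label graph. This justifies reduced-rank LDA in models that are far from having low rank exactly. Three questions remain open: whether the degree bound is needed for planar graphs, what the minimax rate is when $K\gg s$, and whether the sparse rate can be attained in polynomial time.

## Supplementary Material

We use Gaussian concentration, Sudakov's inequality, and the standard norm bounds for Gaussian and Wishart matrices (Vershynin (2018)). We also use the lemmas of Assouad, Fano, and Varshamov–Gilbert (Tsybakov (2009)).

### S1. A maximum principle

In Sections S1 and S2, the priors are equal, adjacent means are distinct, and, unless stated otherwise, degrees are at most $D$.

For a class $k$, let $\Delta_1,\dots,\Delta_r$ be the vectors $z_j-z_k$ over its neighbors $j$. Let $\mathcal T_k$ be their span, $\nu_k\le D$ its dimension, and $P_k$ the projection onto it. Define
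$$
\ell_i(y)=y\cdot\Delta_i-|\Delta_i|^2/2,\qquad \mathcal C_k=\{y\in\mathcal T_k:\ell_i(y)\le0\text{ for all }i\}.
$$
At the standardized point $z_k+y$, the log odds of the $i$th neighbor against $k$ equal $\ell_i(y)$. The set $\mathcal C_k$ is convex and contains zero in its interior. Volumes and balls are taken in $\mathcal T_k$, and a zero-dimensional space has volume one.

Let $1\le q\le D$. We call weights $\omega_1,\dots,\omega_K$ *$q$-admissible* if
$$
\mathrm{vol}\{\mathcal C_k\cap\mathbb B(b,\tau)\}\le\omega_k\tau^{\nu_k-q} \tag{S.1}
$$
for all $k$, all $b\in\mathcal T_k$ with $|b|\le2$, and all $0<\tau\le1$. Constants in this section depend only on $D$.

**Lemma 1.** *Let the weights be $q$-admissible. Let $|u|\le1$, let the class $v$ maximize $u\cdot z_k$, and put $\psi_k=u\cdot(z_v-z_k)+|z_k-z_v|^2/2$. Then, for $0<\gamma\le1/2$,*
$$
\sum_{k:\,\psi_k<\gamma}\omega_k\ge c\,\gamma^{q/2}.
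$$

*Proof.* Translate so that $z_v=0$. Put $H_k=\gamma-\psi_k$, so that $H_k\le\gamma=H_v$. If $H_k>0$, then $|z_k|^2<2\gamma\le1$. Define
$$
F_k(g)=\max(H_k,0)\exp(g\cdot z_k/\sqrt\gamma).
$$
For $H_k>0$, let $A_k$ be the set of $g$ at which $k$ maximizes $F_j(g)$.

*Step 1: a maximizer yields a point of its cell.* Let $g\in A_k$, let $j$ be a neighbor of $k$, and put $\Delta=z_j-z_k$ and $\sigma=g\cdot\Delta/\sqrt\gamma$. Then,
$$
H_j\le\min(\gamma,H_ke^{-\sigma})\le H_k(1-\sigma)+\gamma\sigma^2/2. \tag{S.2}
$$
If $H_ke^{-\sigma}\le\gamma$, the second inequality is Taylor's theorem. Otherwise, $\sigma<\sigma_0\le0$, where $H_ke^{-\sigma_0}=\gamma$. The right side decreases on $(-\infty,0]$ and is at least $\gamma$ at $\sigma_0$, which proves (S.2) in this case too.

Substitute $H_j=H_k+(u-z_k)\cdot\Delta-|\Delta|^2/2$ into (S.2). With $\tau_k=H_k/\sqrt\gamma\le1$, we obtain
$$
(u-z_k+\tau_kg)\cdot\Delta\le(1+|P_kg|^2)\,|\Delta|^2/2 .
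$$
This holds for every neighbor. Hence, with $b=P_k(u-z_k)$, which has norm at most two,
$$
g\in A_k\quad\Longrightarrow\quad b+\tau_kP_kg\in(1+|P_kg|^2)\,\mathcal C_k. \tag{S.3}
$$

*Step 2: a change of measure.* We tilt the Gaussian law separately for each maximizer, as in work on the Wills functional (Vitale (1996)). Because $F_v=\gamma$,
$$
1\le E\max_k(F_k/\gamma)^q\le e^{q^2}\sum_{H_k>0}(H_k/\gamma)^q\,\Pr(g+qz_k/\sqrt\gamma\in A_k). \tag{S.4}
$$
The shift has norm at most $q\sqrt2$, so $y=P_k(g+qz_k/\sqrt\gamma)$ has density at most $Ce^{-|y|^2/4}$ on $\mathcal T_k$.

Suppose that the event in (S.4) occurs and $i-1\le|y|<i$, for an integer $i\ge1$. By (S.3) and the convexity of $\mathcal C_k\ni0$,
$$
\frac{b+\tau_ky}{1+i^2}\in\mathcal C_k\cap\mathbb B\Big(\frac{b}{1+i^2},\tau_k\Big).
$$
By (S.1), such $y$ form a set of volume at most $(1+i^2)^{\nu_k}\omega_k\tau_k^{-q}$. Summing over $i$, the probability in (S.4) is at most $C\omega_k\tau_k^{-q}$. The lemma follows, because $(H_k/\gamma)^q\tau_k^{-q}=\gamma^{-q/2}$. ∎

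The next lemma uses a trace argument of the kind used to bound dimensions of spaces of harmonic functions (Li (1997)).

**Lemma 2.** *Let $\Omega$ be the sum of $q$-admissible weights. For $0<\varepsilon\le1$, some subspace of dimension at most $C\Omega\varepsilon^{-q/2}$ is within $\varepsilon$ of every $z_k$.*

*Proof.* By Lemma 1 with $u=0$ and $\gamma=1/2$, the open unit ball about each $z_v$ carries weight at least $c$. A maximal 2-separated set of means therefore has at most $C\Omega$ elements. Its span is within distance two of every mean.

Suppose that $\mathcal S$ is within $2\varepsilon$ of every mean, where $\varepsilon\le1$. Let $r_k$ be the component of $z_k$ orthogonal to $\mathcal S$, and put $A=\sum_k\omega_kr_kr_k^\top$, so that $\mathrm{tr}(A)\le4\varepsilon^2\Omega$. Let $\theta=c(\varepsilon/2)^{q/2}\varepsilon^2/4$, with $c$ from Lemma 1. Form $\mathcal S'$ by adding to $\mathcal S$ the eigenvectors of $A$ with eigenvalues at least $\theta$. This adds at most $4\varepsilon^2\Omega/\theta=C\Omega\varepsilon^{-q/2}$ dimensions.

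If some mean is farther than $\varepsilon$ from $\mathcal S'$, there is a unit vector $u\perp\mathcal S'$ with $\max_ku\cdot z_k>\varepsilon$. Apply Lemma 1 with $\gamma=\varepsilon/2$. Each class with $\psi_k<\gamma$ has $u\cdot r_k=u\cdot z_k>\varepsilon/2$. Thus, $u^\top Au\ge\theta$, contradicting $u\perp\mathcal S'$.

Hence, $\mathcal S'$ is within $\varepsilon$ of every mean. Apply this step with $\varepsilon=1,1/2,1/4,\dots$, and sum the geometric series of dimensions. ∎

### S2. Proof of Theorem 1(i) and (iii)

Put $V_k=P_k\{\Sigma^{-1/2}(X-\mu)-z_k\}$ and $R=\sqrt D+4$. Almost surely, $k$ is a mode if and only if $V_k\in\mathcal C_k$. Under (A2), the density $f_k$ of $V_k$ satisfies
$$
f_k(y)\ge c\ \text{ on }\mathbb B(0,R),\qquad f_k(y)\le Ce^{-|y|^2/4}\ \text{ on }\mathcal T_k. \tag{S.5}
$$
For part (i), it suffices to find $q$-admissible weights with $\Omega\le Cm$. Lemma 2 then gives the bound for $d\ge Cm$, and $\rho_d^2\le Q$ covers smaller $d$.

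**Family (c).** Take $\omega_k=2\,\mathrm{vol}\{\mathcal C_k\cap\mathbb B(0,4)\}$. If $\nu_k\le D-1$, then (S.1) is immediate.

If $\nu_k=D$, the $\Delta_i$ are linearly independent, so some unit vector $e\in\mathcal T_k$ has $e\cdot\Delta_i\le0$ for all $i$. Translate $\mathcal C_k\cap\mathbb B(b,\tau)$ by $2\tau je$, for integers $0\le j\le1/(2\tau)$. This gives at least $1/(2\tau)$ disjoint subsets of $\mathcal C_k\cap\mathbb B(0,4)$, and proves (S.1).

By (S.5), $\omega_k\le C\Pr(k\text{ is a mode})$, so $\Omega\le Cm$. Moreover, $V_k$ is standard normal given $Y=k$. Even without (A2), we therefore have $\omega_k\le C\Pr(k\text{ is a mode}\mid Y=k)$. Thus, $\Omega\le CW$, which proves part (iii).

**Family (a).** Here, the degrees are arbitrary. The cell of a leaf is a half-line containing zero, so each leaf is a mode with probability at least $c$. There are thus at most $Cm$ leaves. In a forest, the degrees that exceed two sum to at most three times the number of leaves. Delete all edges at vertices of such degrees. Almost surely, each deletion adds at most one mode. The new graph has maximum degree at most two and satisfies (A1) with $Cm$ in place of $m$, so the case $D=2$ of family (c) applies.

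**Family (b).** Fix a planar embedding, and list the neighbors of each class in cyclic order. Let $\mathcal D_k$ be the set of $y\in\mathcal T_k$ for which $\ell_1(y),\dots,\ell_r(y)$ has a subsequence of four terms with strictly alternating signs. Call $k$ a *saddle* if $V_k\in\mathcal D_k$. We claim that
$$
\omega_k=C\,\mathrm{vol}\{(\mathcal C_k\cup\mathcal D_k)\cap\mathbb B(0,R)\} \tag{S.6}
$$
is 2-admissible. Only the case $\nu=\nu_k>2$ needs proof.

We normalize the cell at a penalized analytic center. Let $y_0$ maximize $\sum_i\log\{-\ell_i(y)\}-|y|^2/2$ over the interior of $\mathcal C_k$, and put $a_i=\Delta_i/|\ell_i(y_0)|$. Then,
$$
\sum_ia_i=-y_0,\qquad \ell_i(y)/|\ell_i(y_0)|=a_i\cdot(y-y_0)-1. \tag{S.7}
$$
Taking $y=0$ and summing over $i$ gives $|y_0|^2\le D$.

Define the norm $N(e)=\max(|e|,\max_i|a_i\cdot e|)$. The unit $N$-ball about $y_0$ lies in $\mathcal C_k\cap\mathbb B(0,R)$. Conversely, let $y\in\mathcal C_k\cap\mathbb B(0,3)$. The numbers $a_i\cdot(y-y_0)$ are at most one, and their sum $-y_0\cdot(y-y_0)$ is bounded below. Hence, $N(y-y_0)\le C_1$, for some $C_1=C_1(D)$.

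Choose a subspace $\mathcal E\subset\mathcal T_k$ of dimension $\nu-2$ on which
$$
\sum_ii\,(a_i\cdot e)=\sum_ii^2\,(a_i\cdot e)=0 .
$$
For $e\in\mathcal E$ with $|e|\le1$, (S.7) also gives $|\sum_ia_i\cdot e|\le\sqrt D$. We assert that there is $C_2=C_2(D)\ge1$ with the following property: if $\max_i|a_i\cdot e|\ge C_2$, then $(a_i\cdot e)_i$ has a subsequence of four terms that alternate in sign and exceed $C_1+1$ in absolute value.

This is the classical sign-change argument for Chebyshev systems. A nonzero sequence orthogonal to $1$, $i$, and $i^2$ has at least three sign changes, since otherwise a polynomial of degree at most two would match its signs. If no $C_2$ existed, we could divide a sequence of counterexamples by their maximum absolute entries and pass to a limit. The limit would be a nonzero sequence of this kind, and its four alternating terms would give a contradiction.

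Now, put $A=\mathcal C_k\cap\mathbb B(b,\tau)$, and let $e\in\mathcal E$ with $|e|\le1$. There are two cases.

- If $\max_i|a_i\cdot e|\ge C_2$, then (S.7) gives $A+e\subset\mathcal D_k\cap\mathbb B(0,R)$.
- Otherwise, $A+e$ lies in the $N$-ball of radius $C_1+C_2$ about $y_0$. The volume of this ball is at most $(C_1+C_2)^\nu\,\mathrm{vol}\{\mathcal C_k\cap\mathbb B(0,R)\}$.

Let $e$ range over a cubic lattice of spacing $2\tau$ in the unit ball of $\mathcal E$. This gives at least $c\tau^{2-\nu}$ disjoint translates of $A$, and proves the claim.

By (S.5) and (S.6), $\Omega\le C\,E(M+\#\text{saddles})$. We count saddles by Euler's formula, as in Banchoff (1967). Consider a connected component with $n_V$ vertices, $n_E\ge1$ edges, and $n_F$ faces. It has $2n_E$ corners, formed by consecutive edges at a vertex. Call a corner *mixed* if the posterior increases along one of its edges and decreases along the other.

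The highest and lowest vertices on the boundary of a face give two unmixed corners. There are thus at most $2n_E-2n_F=2n_V-4$ mixed corners. A saddle has at least four, and every vertex other than a local maximum or minimum has at least two. Consequently, almost surely,
$$
\#\text{saddles}\le M+\#\text{local minima}.
$$

If $k$ is a local minimum, then $V_k\cdot\Delta_i\ge0$ for all $i$, so $-V_k\in\mathcal C_k$. By convexity, $\mathrm{vol}\{\mathcal C_k\cap\mathbb B(0,j)\}\le j^D\,\mathrm{vol}\{\mathcal C_k\cap\mathbb B(0,1)\}$ for $j\ge1$. Hence, (S.5) gives
$$
\Pr(-V_k\in\mathcal C_k)\le C\,\mathrm{vol}\{\mathcal C_k\cap\mathbb B(0,1)\}\le C\Pr(k\text{ is a mode}).
$$
Summing over $k$, we conclude that $\Omega\le Cm$. ∎

### S3. Extremal models and proof of Theorem 1(ii)

**Lemma 3.** *There are constants $c_0\le1\le C_*$, depending only on $q$ and $Q$, with the following property. Let $J,L\ge1$ be integers, $N=LJ^q$, $K\ge2N$, and $\delta=c_0/J$. Fix finitely many arrays $(u_1,\dots,u_N)$ of vectors of norm at most one, orthogonal to $\mathbb R^q=\mathrm{span}(e_1,\dots,e_q)$. Then, there are a graph $G$, points $a_k\in\mathbb R^q$, and a partition of the classes into $N$ groups of sizes $\lfloor K/N\rfloor$ or $\lceil K/N\rceil$, such that the following hold.*

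*(i) The graph has maximum degree at most $q+1$. It is a forest if $q=1$, and planar if $q=2$.*

*(ii) For each array, consider the model with equal priors, $\Sigma=I$, and $\mu_k=a_k+\delta^2u_i$ for $k$ in group $i$. Its adjacent means are distinct, $|\mu_k|\le\min(1,\sqrt Q)/2$, and $EM(X)\le C_*L$.*

*Proof.* Index the groups by the points of $L$ copies of the grid $\{1,\dots,J\}^q$. Arrange each group as a path. Within each copy, join the last class of the group at $x$ to the first class of the group at $x+e_l$, for every $l$ for which the latter exists. This gives (i). For $q=2$, it splits each vertex of the square grid into a path, which preserves planarity.

For the group at $x$, let $I=\{l:1<x_l<J\}$. Put $v=\sum_{l\in I}e_l$, or $v=e_1$ if $I$ is empty. Give the $j$th class of the group the point $a_k=\delta x+j\kappa v$, with $\kappa>0$. The means have the stated properties when $c_0$ and $\kappa$ are small.

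We bound the upper limit of $EM(X)$ as $\kappa\to0$. An interior class of a group is a mode only if $X$ lies in a slab of width $\kappa|v|$, and this probability tends to zero.

Consider the last class of a group, and let $y$ be $X$ minus its limiting mean. In the limit, the comparisons with its predecessor and its forward neighbors require
$$
\sum_{l\in I}y_l\ge0,\qquad y_l\le\delta(3+|y\cdot w_l|)\quad(l\in I),
$$
where $w_l$ is a difference of two of the $u_i$. Hence, $|y_l|\le\delta\sum_{l'\in I}(3+|y\cdot w_{l'}|)$, for all $l\in I$.

Given $Y$, the vector $(y_l)_{l\in I}$ has bounded density. It is independent of the normal variables $y\cdot w_l$, whose means and variances are bounded. By the reverse Fatou lemma, the upper limit of the probability that the last class is a mode is at most $C\delta^{|I|}$. The first class is treated symmetrically.

Each grid has at most $CJ^f$ points with $|I|=f$, and $J\delta\le1$. Thus, each copy contributes at most a constant. Because there are finitely many arrays, one small $\kappa$ works for all of them. ∎

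To prove Theorem 1(ii), let $m\ge C_*$ and $L=\lfloor m/C_*\rfloor$. Take the smallest $J$ with $N=LJ^q\ge2d+2$. Since $L\le d$, we have $N\le2^q(2d+2)$. Take the $u_i$ to be orthonormal.

Let $w_i\ge1/(2N)$ be the total prior of group $i$. The compression of the between-class covariance matrix to the span of the $u_i$ is $\delta^4\{\mathrm{diag}(w)-ww^\top\}$. It has $N-1$ eigenvalues of size at least $\delta^4/(2N)$. By interlacing,
$$
\Lambda_d\ge\frac{(N-1-d)\delta^4}{2N}\ge\frac{\delta^4}{4}=\frac{c_0^4}{4}\Big(\frac LN\Big)^{4/q}\ge c\Big(\frac md\Big)^{4/q}.\qquad∎
$$

### S4. Proof of Theorem 2

**Part (i).** Choose a class $v$ with $E\{M(X)\mid Y=v\}\le m$, and translate so that $z_v=0$. Given $Y=v$, the log posterior equals
$$
f_g(k)=b_k+g\cdot z_k,
$$
up to a term free of $k$. Here, $|z_k|\le\sqrt Q$ and $-\beta\le b_k\le0$, with $\beta=\log T+Q/2$. We show that
$$
w:=E\max_kg\cdot z_k\le C\big[\beta+\{Q\log(2hm)\}^{1/2}\big]. \tag{S.8}
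$$
By Sudakov's inequality, a maximal $C'w/\sqrt{\log d}$-separated set of means has at most $d$ elements, for an absolute constant $C'$. Taking its span, (S.8) proves part (i).

Every minor of $G$ has at most $a$ times as many edges as vertices, for some $1\le a\le Ch^2$ (Kostochka (1984); Thomason (1984)). Supposing that (S.8) fails for a large $C$, we construct a denser minor.

Let $N=\lceil4am\rceil$ and $\delta=10^{-3}$. Fix a multiple $L$ of three such that $\tau=\pi/(2L)\le\delta$. Take independent standard normal vectors $g_1,\dots,g_N,g_1',\dots,g_N'$. For $0\le l\le L$, put
$$
g_{ijl}=\cos(l\tau)g_i+\sin(l\tau)g_j',\qquad \dot g_{ijl}=-\sin(l\tau)g_i+\cos(l\tau)g_j' .
$$
These two vectors are independent and standard normal. Represent each mode by its class of smallest index. With positive probability, all of the following hold.

1. For every $i$, $\max_kg_i\cdot z_k\ge(1-\delta)w$.
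2. For any three of the $2N$ vectors and any $k$, their three inner products with $z_k$ form a vector of norm at most $(1+\delta)w$.
3. For all $i,j,l$, every representative $k$ of a mode of $f_{g_{ijl}}$ has $\dot g_{ijl}\cdot z_k\ge-\delta w$.
4. The functions $f_{g_1'},\dots,f_{g_N'}$ have at most $2mN$ modes in total.

Indeed, the first three fail with probability at most $CN^3m\exp(-cw^2/Q)<1/2$. For the first two, we use Gaussian concentration and a fixed net of the sphere in $\mathbb R^3$. For the third, we condition on $g_{ijl}$ and take a union bound over its modes. The fourth fails with probability at most $1/2$, by Markov's inequality. Fix such an outcome. We may also assume that $\beta\le\delta w$.

For each pair $(i,j)$, we build a walk in $G$. Stage zero is a fixed representative of a highest mode of $f_{g_i}$, where the value is at least $(1-2\delta)w$. Stage $l+1$ starts at the class $k$ where stage $l$ ended. It follows a path along which $f_{g_{i,j,l+1}}$ does not decrease, and ends at the representative of a mode. By properties 2 and 3,
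$$
f_{g_{i,j,l+1}}(k)-f_{g_{ijl}}(k)=-(1-\cos\tau)\,g_{ijl}\cdot z_k+\sin\tau\ \dot g_{ijl}\cdot z_k\ge-(\tau^2+\tau\delta)w .
$$
The total loss over $L$ stages is at most $4\delta w$. Hence, every class $k$ in stage $l$ has $g_{ijl}\cdot z_k\ge(1-6\delta)w$.

Call the $2N$ inner products of $z_k/w$ with our vectors the *profile* of $k$. A vector of norm at most $1+\delta$, whose inner product with a unit vector is at least $1-6\delta$, is within $(14\delta+\delta^2)^{1/2}<0.12$ of that unit vector. By property 2, the profile of a class in stage $l$ of walk $(i,j)$ is therefore within $0.12$, in every coordinate, of the vector with $\cos(l\tau)$ at $g_i$, $\sin(l\tau)$ at $g_j'$, and zeros elsewhere.

Divide each walk into a first, a middle, and a last part, according to whether $l\tau$ lies in $[0,\pi/6]$, $(\pi/6,\pi/3]$, or $(\pi/3,\pi/2]$. Comparing profiles shows that:

- first parts with different $i$ are disjoint;
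- last parts with different $j$ are disjoint;
- no first part meets a last part;
- a middle part meets no other walk.

For each $i$, the union of the first parts is connected. For each $j$, the union of the last parts has no more components than $f_{g_j'}$ has modes. Contract these connected sets, of which there are at most $N+2mN\le3mN$. The middle parts supply $N^2$ distinct edges among them. This gives a minor with $N^2\le3amN$, contradicting the choice of $N$.

**Part (ii).** Let $N=2d+2$. Take a path of $N$ classes with means $i\kappa e_{N+1}$, and attach to its $i$th class a leaf with mean $\alpha e_i$. Let $\Sigma=I$, and give each path class $T$ times the prior of a leaf. Choose $\alpha^2=c/\log N$, with $c$ so small that
$$
\alpha^2\le\min(Q/4,\log T),\qquad \exp\{-(\log T)^2/(8\alpha^2)\}\le1/(2N).
$$
The log posterior is strictly concave along the path, so the path almost surely contains at most one mode. As $\kappa\to0$, leaf $i$ can be a mode only if $\alpha X_i-\alpha^2/2\ge\log T$. Given $Y$, the mean of $X_i$ is at most $\alpha$, so this has probability at most $1/(2N)$. Hence, $EM(X)\le2$ and (A2) hold for small $\kappa$.

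The compression of the between-class covariance matrix to the first $N$ coordinates has $N-1$ eigenvalues equal to $\alpha^2/\{N(1+T)\}$. By interlacing, $\Lambda_d\ge\alpha^2/\{2(1+T)\}$. ∎

### S5. Proof of Theorem 3(i)

Put $\xi^2=C(\zeta+t)/n$. By assumption, we may take $\xi\le1/2$. There are at most $e^{2\zeta}$ sets of $\min(2s,p)$ coordinates, and $n-K\ge n/2$. With probability at least $1-Ce^{-t}$, the following bounds hold for all vectors $a,a'$ and all $p\times K$ matrices $A$ supported on any one such set:
$$
|a^\top(\widehat\Sigma-\Sigma)a'|\le\xi\|a\|_\Sigma\|a'\|_\Sigma,\qquad |a^\top(\bar X-\mu)|\le\xi\|a\|_\Sigma, \tag{S.9}
$$
$$
\langle A,\widehat U-U\rangle\le\big[C\{\mathrm{rank}(A)(s+K)/n\}^{1/2}+\xi\big]\|A\|_\Sigma. \tag{S.10}
$$
For (S.9), whiten on each set and apply the Wishart and chi-squared tail bounds. For (S.10), the whitened rows of $\widehat U-U$ equal $n^{-1/2}\Gamma\Pi$, where $\Gamma$ is a standard Gaussian matrix and $\Pi$ is the centering projection. The supremum of $\langle A,\Gamma\Pi\rangle$ over matrices of rank at most $r$ and Frobenius norm one is 1-Lipschitz in $\Gamma$. Its mean is at most $\sqrt r(\sqrt{2s}+\sqrt K)$. Apply concentration with deviation $\{2(2\zeta+t+r)\}^{1/2}$, and sum over supports and ranks.

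Let $B_d$ be $B$ multiplied on the right by the projection onto the first $d$ right singular vectors of $\Sigma^{1/2}B$. It is feasible in (2.2), and $\|B_d-B\|_\Sigma^2=\Lambda_d$. Write $\widehat r=\mathrm{rank}(\widehat B)$ and $\chi=(s+K)/n$. Comparing (2.2) at $\widehat B$ and $B_d$ gives
$$
\|\widehat B-B\|_{\widehat\Sigma}^2+C_0\chi\widehat r\le\|B_d-B\|_{\widehat\Sigma}^2+C_0\chi d+2\langle\widehat B-B_d,\widehat U-\widehat\Sigma B\rangle .
$$
We have $\widehat U-\widehat\Sigma B=(\widehat U-U)+(\Sigma-\widehat\Sigma)B$ and $\|B\|_\Sigma^2\le Q$. By (S.9) and (S.10), the inner product is at most
$$
\big[C\{\chi(\widehat r+d)\}^{1/2}+(1+\sqrt Q)\xi\big]\big(\|\widehat B-B\|_\Sigma+\Lambda_d^{1/2}\big),
$$
with $C$ absolute. Also, the squared $\widehat\Sigma$-norms lie between $1/2$ and $3/2$ times the squared $\Sigma$-norms. Apply Young's inequality, and take $C_0$ large enough to absorb the term in $\widehat r$. This yields
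$$
\|\widehat B-B\|_\Sigma^2\le C(\Lambda_d+\chi d+\xi^2). \tag{S.11}
$$

Put $b_k=\Sigma^{-1}(\mu_k-\mu)$. By (S.9), $\|b_k\|_{\widehat\Sigma}^2\le2Q$, so the radial shrinkage does not increase the $\widehat\Sigma$-distance to $b_k$. Thus,
$$
K^{-1}\sum_k\|\widehat b_k-b_k\|_\Sigma^2\le3\|\widehat B-B\|_\Sigma^2,\qquad \|\widehat b_k\|_\Sigma^2\le4Q .
$$
By (S.9), the exponent in (2.3) equals $\widehat b_k^\top(x-\mu)-\|\widehat b_k\|_\Sigma^2/2+\alpha_k$, with $|\alpha_k|\le C\xi$. Hence, $\widehat\eta$ is the exact posterior of an LDA model with means $\mu+\Sigma\widehat b_k$, covariance matrix $\Sigma$, and priors proportional to $e^{\alpha_k}$.

By the chain rule, $\mathcal L(\widehat\eta)$ is at most the divergence between the two joint laws. By Hoeffding's lemma, the priors contribute at most $C\xi^2$. Therefore, for every $d\ge1$,
$$
\mathcal L(\widehat\eta)\le C\xi^2+\frac1{2K}\sum_k\|\widehat b_k-b_k\|_\Sigma^2\le C(\Lambda_d+\chi d+\xi^2).
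$$
Take either $d=K$, for which $\Lambda_d=0$, or $d=\lceil m^{4/(4+q)}\chi^{-q/(4+q)}\rceil$ together with Theorem 1(i). Rounding costs at most a factor of two, because $m\ge1\ge\chi$. ∎

### S6. Proof of Theorem 3(ii)

**Lemma 4.** *Consider two models with equal priors, $\Sigma=I$, means $\mu_k$ and $\mu_k'$ in the unit ball, and losses $\mathcal L$ and $\mathcal L'$. For any set $\mathcal P$ of disjoint pairs of classes and any $\widetilde\eta$,*
$$
\mathcal L(\widetilde\eta)+\mathcal L'(\widetilde\eta)\ge\frac cK\sum_{(j,k)\in\mathcal P}|(\mu_j-\mu_k)-(\mu_j'-\mu_k')|^2 .
$$

*Proof.* Let $f$ and $f'$ be the two marginal densities of $X$, and let $\phi$ be the standard normal density. The divergence dominates the squared Hellinger distance, so the left side is at least
$$
\frac12\int\sum_k\big(\sqrt{\eta_k}-\sqrt{\eta_k'}\big)^2\min(f,f') .
$$
Under $\phi$, the ratio $f/\phi$ has mean one. By Jensen's inequality, it is at least $\exp(x\cdot\mu-1/2)$. Moreover, $K\eta_k=\exp(x\cdot\mu_k-|\mu_k|^2/2)\,\phi/f$.

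Fix a pair $(j,k)$. With $\phi$-probability at least $3/4$, the six numbers $f/\phi$, $f'/\phi$, $K\eta_j$, $K\eta_k$, $K\eta_j'$, and $K\eta_k'$ all lie in $[1/C,C]$. The function $\log\{\eta_j\eta_k'/(\eta_k\eta_j')\}$ is affine, with gradient $v=(\mu_j-\mu_k)-(\mu_j'-\mu_k')$. Its absolute value is at least $|v|/2$ with $\phi$-probability at least $1/2$. On the intersection of these two events, the terms $j$ and $k$ of the integrand sum to at least $c|v|^2\phi/K$. Summing over pairs proves the lemma. ∎

Because $K\le s$, it suffices to obtain separately the lower bounds
$$
\Psi_1=\min\{1,\ Ks/n,\ (ms/n)^{4/(4+q)}\}\qquad\text{and}\qquad\zeta/n .
$$
Each construction below uses $\Sigma=I$ and a fixed graph.

**The bound $\Psi_1$.** Take $m_0\ge2C_*$, and note that we may assume $n\ge2s$. Put
$$
N^*=\min\{K/2,\ m^{4/(4+q)}(n/s)^{q/(4+q)}\}\ge2,
$$
$$
L=\lfloor\min(m/C_*,N^*)\rfloor,\qquad J=\lfloor(N^*/L)^{1/q}\rfloor .
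$$
Then, $N=LJ^q$ satisfies $\max(2,2^{-q}N^*)\le N\le N^*$. With $\delta=c_0/J$, define
$$
\varepsilon^2=\min\{\delta^4,\ Ns/(8n)\}.
$$
We have $\delta^4\ge c\min\{1,(m/N^*)^{4/q}\}$, and so $\varepsilon^2\ge c\Psi_1$.

Put $s'=s-q\ge s/2$. In Lemma 3, displace group $2i-1$, for $i\le N/2$, by $\varepsilon\theta_i/\sqrt{s'}$. Here, $\theta_i\in\{-1,1\}^{s'}$ occupies coordinates $q+1,\dots,s$. Leave the other groups undisplaced. Since $\varepsilon\le\delta^2$, all of these models lie in $\Theta$.

Changing one sign changes the law of the sample by a divergence of at most $4n\varepsilon^2/(Ns')\le1$. Let $d_H$ denote the Hamming distance. By Assouad's lemma, every estimator $\widehat\theta$ has $E\,d_H(\widehat\theta,\theta)\ge cNs'$ for some $\theta$. Because $d_H\le Ns'$, it follows that $d_H(\widehat\theta,\theta)\ge cNs'$ with probability at least $c$.

Given $\widetilde\eta$, let $\widehat\theta$ minimize the loss of $\widetilde\eta$ over these models. Apply Lemma 4, with $\lfloor K/N\rfloor$ pairs between groups $2i-1$ and $2i$ for each $i$. It gives
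$$
2\mathcal L(\widetilde\eta)\ge c\,\varepsilon^2d_H(\widehat\theta,\theta)/(Ns').
$$
Thus, $\mathcal L(\widetilde\eta)\ge c\Psi_1$ with probability at least $c$.

**The bound $\zeta/n$.** Let $G$ be a path, and take $\mu_k=(k/K)\varepsilon a$, where $a$ is an $s$-sparse unit vector and $\varepsilon^2=c\zeta/n$. The log posterior is strictly concave in $k$, so $M(X)=1$ almost surely. For small $c$, the model lies in $\Theta$.

By the sparse Varshamov–Gilbert bound, there is a $1/2$-separated set of such vectors $a$ with log cardinality at least $c'\zeta$. The divergences between the corresponding sample laws are at most $2n\varepsilon^2$. For small $c$ and large $s_0$, Fano's lemma shows that every selector errs with probability at least $1/2$ under some member of the set.

Select the member under which $\widetilde\eta$ has the smallest loss, and apply Lemma 4 to the pairs $(k,k+\lfloor K/2\rfloor)$, for $k\le K/2$. An error implies that $\mathcal L(\widetilde\eta)\ge c\varepsilon^2$. ∎

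## References

Banchoff, T. F. (1965). Tightly embedded 2-dimensional polyhedral manifolds. *American Journal of Mathematics* **87**, 462–472.

Banchoff, T. F. (1967). Critical points and curvature for embedded polyhedra. *Journal of Differential Geometry* **1**, 245–256.

Banchoff, T. F. and Kühnel, W. (1997). Tight submanifolds, smooth and polyhedral. In *Tight and Taut Submanifolds*, MSRI Publications **32**. Cambridge University Press, Cambridge.

Bing, X., Li, B. and Wegkamp, M. (2024). A new regression lens on multi-class classification. *arXiv:2402.14260*.

Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *The Annals of Statistics* **40**, 2359–2388.

Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society: Series B* **81**, 675–705.

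Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. *arXiv:0810.4221*.

Cheng, D. and Ginos, J. (2026). Local maxima of discrete Gaussian processes: Exact distributions and infill limits. *arXiv:2610.27687*.

da Costa, J. F. P., Alonso, H. and Cardoso, J. S. (2008). The unimodal model for the classification of ordinal data. *Neural Networks* **21**, 78–91.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *The Annals of Probability* **43**, 3468–3493.

Gulliver, R. and Yamada, S. (2011). Total curvature of graphs after Milnor and Euler. *arXiv:1101.2305*.

Hastie, T., Tibshirani, R. and Friedman, J. (2009). *The Elements of Statistical Learning*. Springer, New York.

Kostochka, A. V. (1984). Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica* **4**, 307–316.

Kuo, H.-J. and Trudinger, N. S. (1990). Linear elliptic difference inequalities with random coefficients. *Mathematics of Computation* **55**, 37–53.

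Li, P. (1997). Harmonic sections of polynomial growth. *Mathematical Research Letters* **4**, 35–44.

Mai, Q., Yang, Y. and Zou, H. (2019). Multiclass sparse discriminant analysis. *Statistica Sinica* **29**, 97–111.

Milnor, J. W. (1950). On the total curvature of knots. *Annals of Mathematics* **52**, 248–257.

Thomason, A. (1984). An extremal function for contractions of graphs. *Mathematical Proceedings of the Cambridge Philosophical Society* **95**, 261–265.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. *The Annals of Probability* **24**, 2172–2178.

Zeng, J., Zhang, X. and Mai, Q. (2023). An efficient convex formulation for reduced-rank linear discriminant analysis in high dimensions. *Statistica Sinica* **33**, 1249–1270.
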